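# The Price of Expiring Items in Locally Smooth Bandit Recommendation, With and Without Contexts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The job recommender of Chen et al. assumes that rewards are smooth only around the best item, and it lets items expire. We ask how much regret this combination must cost. In our model, local smoothness holds for the live catalog of every round, rewards are Lipschitz in the context, and contexts and expirations may depend on the past. Items lie in $[0,1]^{d_I}$ and contexts in $[0,1]^{d_C}$. For horizon $T$ and catalog size between $T^2$ and a fixed power of $T$, we determine the minimax regret up to logarithmic factors. Suppose that no new items arrive. If $d_C\ge1$, the fixed-catalog exponent $(d_I+d_C+1)/(d_I+d_C+2)$ remains attainable. If there are no contexts, it does not: the dimension $d_I$ must be replaced by $d_I+d_I/(d_I+1)$. On the line, the regret rises from $T^{2/3}$ to $T^{5/7}$. This loss disappears when expirations are scheduled in advance. We also determine the additional cost of up to $T$ arriving items.

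**INDEX TERMS** Contextual bandits, $\mathcal X$-armed bandits, local smoothness, expired items, minimax regret.

## I. INTRODUCTION

### A. MOTIVATION

Job postings and candidates leave a professional network quickly, often because they were recommended. The ETDC algorithm of Chen et al. [1] responds by learning about clusters of items. It recommends a random unexpired item from a promising cluster and keeps the rewards of expired items as evidence. The same paper weakens the usual Lipschitz condition on items to smoothness around the optimal item. Its regret theorem does not mention expiry, which is examined only by experiment.

These two choices interact. Under a global Lipschitz condition, the items of a small cluster are interchangeable, so it does not matter which of them expire. Under local smoothness, a cluster far from the optimum can mix excellent items with poor ones. Once the poor ones and the old optimum have gone, that cluster may be the best, although its history says otherwise. This raises the question we study: *does smoothness around the best item still give the usual regret when items expire?*

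### B. RELATED WORKS

For a fixed set of arms, smoothness near the optimum suffices for the Lipschitz regret exponent [2]–[4]. With contexts and a global Lipschitz condition, the exponent is $(d_I+d_C+1)/(d_I+d_C+2)$ [5], [6]. Contextual zooming [6] allows the available arms to change, but assumes the global condition. Sleeping bandits [7] need no smoothness, but their worst-case regret is polynomial in the number of items.

The closest model is that of Gaucher [8], in which each item can be used once and the learner samples uniformly within cells. There, smoothness is imposed around one fixed reward level, there are no user contexts, and items leave only through the learner's own choices.

A cluster can also be treated as a drifting arm, as in non-stationary bandits [9]–[11]. General drift is expensive: for Lipschitz bandits on the line, constant total variation already forces regret of order $T^{3/4}$ [11]. Our bounds are smaller because drift caused by expiry has more structure. Finally, Jin [12] recently separated adaptive from oblivious action sets in linear bandits, by a polynomial factor in the dimension. Our separation is in the exponent of $T$.

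### C. CONTRIBUTION

Let there be at most $N$ initial items and at most $A\le T$ later arrivals, where $T^2\le N\le T^{O(1)}$. Under the two assumptions of Section II, we prove that the minimax regret is

$$
\tilde\Theta\Big(T^{\frac{d^*+1}{d^*+2}}+A^{\frac1{d_C+2}}\,T^{\frac{d_C+1}{d_C+2}}\Big),\qquad 
d^*=\begin{cases}d_I+d_C,& d_C\ge1,\\[2pt] d_I+\dfrac{d_I}{d_I+1},& d_C=0.\end{cases}\tag{1}
$$

The result has three main parts.

- For $d_C\ge1$, we give an algorithm for which adaptive expiry costs only logarithmic factors. Users with different contexts share the work of checking whether a cluster has improved.
- For $d_C=0$, we prove matching bounds with a larger exponent. To our knowledge, this is the first separation between the worst-case regret exponents of locally smooth and globally Lipschitz rewards in a model of expiring items.
- For $d_C=0$, we show that the fixed-catalog exponent returns when the catalogs are fixed in advance. The loss therefore comes from expirations that react to the recommender.

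Section II gives the model. Section III presents the algorithms and upper bounds. Section IV proves the lower bounds and compares the rates, and Section V concludes.

## II. PROBLEM FORMULATION

**User:** The user of round $t\le T$ has a context $c_t\in[0,1]^{d_C}$. When $d_C=0$, all users have the same context.

**Item:** Items are points of $[0,1]^{d_I}$, where $d_I\ge1$. The *live catalog* $\mathcal X_t$ is finite and nonempty. The initial catalog $\mathcal X_1$ has at most $N$ items, at most $A\le T$ items arrive later, and an expired item never returns. The distances $D_i$ between items and $D_c$ between contexts are given by the sup norm.

**Recommender:** An unknown function $f(x,c)\in[0,1]$ is fixed before play. In round $t$, the environment chooses $\mathcal X_t$ and $c_t$, possibly using the whole past. The recommender sees both, selects $x_t\in\mathcal X_t$, and receives $r_t\in[0,1]$ with conditional mean $f(x_t,c_t)$. It knows $T\ge2$ and $A$. Write $f_t^*=\max_{x\in\mathcal X_t}f(x,c_t)$.

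**Assumption 1 (Local Smoothness).** In every round, some maximizer $x_t^*\in\mathcal X_t$ satisfies
$$f_t^*-f(x,c_t)\le D_i(x_t^*,x)\quad\text{for all }x\in\mathcal X_t .$$

**Assumption 2 (Lipschitz Condition).** For all $x,c,c'$, we have $|f(x,c)-f(x,c')|\le D_c(c,c')$.

These are Assumptions 2 and 3 of [1] with constants equal to one, the first being applied to the live catalog. Imposing it only on $\mathcal X_1$ would not suffice. An item of mean 1 at distance at least $1/2$ from all others lets their means be arbitrary in $[1/2,1)$, so no structure remains once it expires.

**Definition 1 (Regret).** The regret is $R(T)=\sum_{t\le T}\big(f_t^*-f(x_t,c_t)\big)$. The minimax regret is the infimum over recommenders of the supremum of $\mathbb E R(T)$ over environments satisfying both assumptions.

Implicit constants depend only on $d_I$ and $d_C$. A tilde hides powers of $\ln T$ and $\ln(2N)$.

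## III. PROPOSED ALGORITHMS

### A. ALGORITHM DESCRIPTION

*1) Turn Clusters into Arms:* Fix $\varepsilon=2^{-H}\in[1/T,1]$. Divide the initial items into *groups* using the grid of side $\varepsilon$. Each later arrival forms a group of its own.

An *arm* is opened on the live items of a group. Its *clock* $u_t$ is the fraction of those items that have expired by the start of round $t$. Fix $p\le1/2$. As soon as the clock exceeds $p$, the arm is closed and a new arm is opened on the survivors, if any. Each such closing shrinks the group by a factor $1-p$ or more, so this rule opens at most $p^{-1}\ln N$ new arms per group.

To *pull* an arm is to recommend a uniformly random live item of it.

*2) Eliminate in Layers:* For $d_C\ge1$, let $\Lambda=O(\ln T)$ be the least power of two with $\Lambda\ge29\log_2(\Lambda T)$ and $\Lambda\ge1$, and set $p=1/(64\Lambda)$. Each arm $a$ has an estimator $E(a,\Delta)$ for each accuracy $\Delta=1,\frac12,\dots,\varepsilon$. When queried, the estimator either answers or requests a sample. The layers follow Auer [13], and the answer-or-request interface follows Li, Littman and Walsh [14].

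> **Algorithm 1** (round $t$, for $d_C\ge1$)
>
> 1. Let $\mathcal A$ be the set of open arms.
> 2. For $\Delta=1,\frac12,\dots,\varepsilon$:
>    - Query $E(a,\Delta)$ at $c_t$ for every $a\in\mathcal A$.
>    - If there are requests, choose one, pull its arm, give the reward to that estimator alone, and end the round.
>    - Otherwise, keep in $\mathcal A$ the arms whose answers are within $3\Delta$ of the largest answer.
> 3. Pull any arm in $\mathcal A$.

*3) Share the Checking among Users:* The estimator $E(a,\Delta)$ uses
$$\eta=\Delta/\Lambda=2^{-k},\qquad n=\lceil4\eta^{-2}\ln(2T)\rceil .$$
Note that $29k\le\Lambda$. It divides the context space into $M=\eta^{-d_C}$ dyadic *cells* of side $\eta$, each identified with its center $z$. The samples from cell $z$ are split into consecutive *batches* of size $n$, with averages $b_{z,1},b_{z,2},\dots$

A *box* is a pair $(I,Q)$. Here $I\subseteq[0,p]$ is a closed dyadic interval of clock values with $|I|\ge\eta$, and $Q$ is a dyadic context cube of side $\eta/|I|$. Short intervals are thus paired with large sets of users, as in sparse grids [15]. Each box starts *uncleared*, with an empty *bucket*.

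> **Algorithm 2** (query to $E(a,\Delta)$ from cell $z$ at clock $u$)
>
> 1. If $z$ has fewer than two complete batches, request a sample. If it is granted, add it to the current batch of $z$. Stop.
> 2. Let $i$ be the last complete batch of $z$, and let $v$ be the clock at its first sample. List the boxes $(I,Q)$ such that $z\in Q$ and $I$ is a maximal dyadic subinterval of $[v,u]$.
> 3. If all listed boxes are cleared, answer $b_{z,i}$ and stop.
> 4. Choose an uncleared listed box and request a sample. If a sample $r$ is granted, add $r$ to the current batch of $z$, and add $r-b_{z,i-1}$ to the bucket of that box.
> 5. If the bucket now has $n$ entries, clear the box permanently when their average is at most $3\eta$. When it is larger, discard the bucket and start an empty one.

A cleared box certifies that the arm improved little during $I$, for all relevant users in $Q$ at once.

*4) Restart When There Are No Contexts:* For $d_C=0$, write $d=d_I$ and set
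$$\ell=1+\ln T,\qquad J=\lceil\varepsilon^{-d/(d+1)}\rceil,\qquad p=\frac1{8J\ell},\qquad w(n)=\sqrt{\frac{2\ln(2T)}n}.$$
We use UCB [16] with periodic restarts, a device used for drifting rewards in [9].

> **Algorithm 3** (for $d_C=0$)
>
> 1. Split the horizon into $J$ blocks of length at most $2T/J$.
> 2. In addition to the clock rule, replace the arm of every group of initial items by a new arm at the start of each block.
> 3. In each round, pull an open arm of largest index. After $n\ge1$ pulls, an arm's index is its average reward plus $w(n)$. An unpulled arm has infinite index.

### B. ALGORITHM ANALYSIS

We first describe how an arm drifts. In hindsight, list its items $y_1,\dots,y_\nu$ in order of expiry, breaking ties arbitrarily and placing last those that never expire. For $0\le u\le p$, define
$$F(u,c)=\frac1{1-u}\int_u^1\varphi(s,c)\,ds,\qquad \varphi(s,c)=f(y_{\lceil s\nu\rceil},c).$$
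Then $F(u_t,c_t)$ is the mean of $f(\cdot,c_t)$ over the arm's live items.

Let $g_t(a)=f_t^*-F(u_t,c_t)\ge0$ be the gap of arm $a$. If $a_t$ is the pulled arm, then $\mathbb ER(T)=\mathbb E\sum_tg_t(a_t)$. By Assumption 1, the arm $a_t^*$ containing $x_t^*$ has gap at most $\varepsilon$.

**Lemma 1.** *Let $0\le u\le u'\le p$.*

*(a) $F(u,\cdot)$ is 1-Lipschitz, and $|F(u',c)-F(u,c)|\le2(u'-u)$.*

*(b) $F(u',\cdot)-F(u,\cdot)$ is $4(u'-u)$-Lipschitz.*

*(c) Suppose that in a round with clock $u_0\le u$, every live item of the arm has $f(x,c)\le F(u_0,c)+\gamma$. Then $|F(u,c)-F(u_0,c)|\le\gamma$ and $F(u',c)\ge F(u,c)-4p\gamma$.*

*Proof.* The definition gives
$$F(u',c)-F(u,c)=\frac1{1-u'}\int_u^{u'}\big(F(u,c)-\varphi(s,c)\big)\,ds.\tag2$$
The function $F(u,\cdot)$ is an average of 1-Lipschitz functions. The integrand in (2) is therefore 2-Lipschitz in $c$, and it lies in $[-1,1]$. Since $u'\le1/2$, this proves (a) and (b).

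For (c), put $V=F(u_0,c)+\gamma$. For $u\ge u_0$, the quantity
$$(1-u)\big(V-F(u,c)\big)=\int_u^1\big(V-\varphi(s,c)\big)\,ds$$
is nonnegative and nonincreasing, and it is at most $\gamma$ at $u_0$. Hence $0\le V-F(u,c)\le2\gamma$, which is the first claim. The integrand in (2) is then at least $-2\gamma$, which gives the second. □

Part (b) says that distant users see almost the same drift over a short interval. Part (c) says that an arm that was once nearly optimal can hardly get worse. Together they allow us to pool different users, because a fall for one user cannot hide a rise for another.

Let $\mathcal G$ be the event that, for every completed batch and bucket of every estimator, the average of $r_s-F(u_s,c_s)$ over its rounds has absolute value at most $\eta/2$.

**Lemma 2.** *Under Algorithm 1, $\mathbb P(\mathcal G)\ge1-1/T$.*

*Proof.* At most $2T$ batches and buckets receive samples. Number them in order of first use. The destinations of a sample are fixed before the item and its reward are drawn. So, conditionally on the history at its first use, each one collects at most $n$ martingale differences, each confined to an interval of length one. By the Azuma–Hoeffding inequality, it violates the bound with probability at most $2e^{-n\eta^2/2}\le1/(2T^2)$. A union bound finishes the proof. □

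Call a query to $E(a,\Delta)$ in round $t$ *legal* if $g_t(a)\le12\Delta$. For the next two lemmas, fix an estimator and a moment in the run. Assume that $\mathcal G$ holds and that all its queries up to that moment are legal.

Write $F_z(u)=F(u,z)$. At the first query from cell $z$, Lemma 1(c) applies at context $z$ with $\gamma=13\Delta\ge12\Delta+\eta$. From that clock value onward,
$$F_z\text{ stays in an interval of length }26\Delta,\qquad F_z(u')\ge F_z(u)-\eta\ \text{ for }u'\ge u.\tag3$$

Let $\bar b_{z,i}$ be the average of $F_z(u_s)$ over a complete batch $i$. Then $|b_{z,i}-\bar b_{z,i}|\le\eta$. For a sample $s$ in batch $i+1\ge3$ of cell $z$, define its *true residual*
$$e_s=F_z(u_s)-\bar b_{z,i-1}.$$
By (3), $e_s\ge-\eta$. By $\mathcal G$, the average entry of a completed bucket is within $2\eta$ of its average true residual.

**Lemma 3.** *Under these conditions, every answer is within $\Delta$ of $F(u_t,c_t)$.*

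*Proof.* Let $([\alpha,\beta],Q)$ be a cleared box and let $z\in Q$. Consider an entry of the bucket that cleared it, taken in round $s$ from a cell $z'\in Q$. The batch subtracted in that entry has all its clocks at most $\alpha$, while $u_s\ge\beta$. Using (3) twice and then Lemma 1(b),
$$e_s\ge F_{z'}(\beta)-F_{z'}(\alpha)-2\eta\ge F_z(\beta)-F_z(\alpha)-6\eta .$$
The average true residual of this bucket is at most $5\eta$. Therefore
$$F_z(\beta)-F_z(\alpha)\le11\eta.\tag4$$

Now suppose that the estimator answers $b=b_{z,i}$ at clock $u$. The clocks of batch $i$ lie in $[v,u]$, so (3) gives $F_z(u)\ge b-2\eta$ and $F_z(v)\le b+2\eta$.

At most two listed intervals have any given length, so there are at most $2k$ of them. They tile $[v,u]$ apart from end pieces of total length at most $2\eta$. By (4) and Lemma 1(a),
$$F_z(u)\le F_z(v)+22k\eta+4\eta .$$
Moving from $z$ to $c_t$ costs at most $\eta$. The total error is at most $(22k+7)\eta\le29k\eta\le\Delta$. □

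**Lemma 4.** *Under the same conditions, if $d_C\ge1$, the estimator has received at most $80\Lambda nM$ samples.*

*Proof.* The number $B$ of boxes satisfies
$$B\le\sum_{h=1}^k2^h\,(2^{-h}/\eta)^{d_C}\le kM.\tag5$$

It remains to bound the number $W$ of discarded buckets. In a cell with $m\ge2$ complete batches, the true residuals in those batches sum to
$$n\sum_{i=3}^m(\bar b_{z,i}-\bar b_{z,i-2})=n(\bar b_{z,m}+\bar b_{z,m-1}-\bar b_{z,2}-\bar b_{z,1})\le52\Delta n,$$
by (3). An incomplete batch adds at most $26\Delta n$. So all true residuals together sum to at most $78\Delta nM$.

Each residual belongs to exactly one bucket. A discarded bucket contributes at least $n\eta$ to the sum. There are at most $B$ other buckets, and each contributes at least $-n\eta$. Hence $W\le B+78\Lambda M$.

The number of samples is at most $n(2M+B+W)\le nM(2+2k+78\Lambda)\le80\Lambda nM$. □

**Theorem 1.** *Let $d_C\ge1$ and let Assumptions 1 and 2 hold. Let $\varepsilon$ be $\max\{T^{-1/(d_I+d_C+2)},(A/T)^{1/(d_C+2)}\}$ rounded up to a power of two. Then Algorithm 1 satisfies*
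$$\mathbb ER(T)=\tilde O\Big(T^{\frac{d_I+d_C+1}{d_I+d_C+2}}+A^{\frac1{d_C+2}}T^{\frac{d_C+1}{d_C+2}}\Big).$$

*Proof.* Work on $\mathcal G$. We show by induction over rounds and layers that, on entering layer $\Delta$, the set $\mathcal A$ contains $a_t^*$ and has all gaps at most $12\Delta$. This is clear for $\Delta=1$.

If it has held so far, then all queries so far are legal and Lemma 3 applies. Suppose that every estimator in the layer answers. Every answer is at most $f_t^*+\Delta$. The answer for $a_t^*$ is at least $f_t^*-\varepsilon-\Delta\ge f_t^*-2\Delta$, so $a_t^*$ survives. Every survivor has an answer of at least $f_t^*-5\Delta$, and thus a gap of at most $6\Delta=12(\Delta/2)$. This completes the induction.

A round that passes all layers has gap at most $6\varepsilon$. By Lemma 4, the rounds that supply $E(a,\Delta)$ have total gap at most
$$12\Delta\cdot80\Lambda nM=O\big(\Delta^{-d_C-1}\ln^{d_C+4}T\big).$$
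There are at most $\varepsilon^{-d_I}(1+64\Lambda\ln N)+A$ arms, and the complement of $\mathcal G$ contributes at most 1. Summing over arms and layers gives
$$\mathbb ER(T)=O\Big(\varepsilon T+(\varepsilon^{-d_I}+A)\,\varepsilon^{-d_C-1}\ln(2N)\ln^{d_C+5}T\Big).$$
Substituting $\varepsilon$ proves the theorem. □

The hypothesis $d_C\ge1$ enters only in (5). Without contexts that sum has order $1/\eta$, which would cost a full extra dimension. Algorithm 3 does better because a cluster can hide very poor items only if it is far from all earlier optima.

For $t$ in the first block of Algorithm 3, put $\delta_t=1$. Otherwise, let $\delta_t$ be the distance from $x_t^*$ to the nearest $x_s^*$ with $s$ in an earlier block.

**Lemma 5.** *We have $p\sum_t\delta_t\le\varepsilon T$.*

*Proof.* Choose in each block a round maximizing $\delta_t$. For an integer $q\ge1$, the chosen rounds with $\delta_t>1/q$ have optimal items that are pairwise more than $1/q$ apart. There are at most $q^d$ such rounds.

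For $i\ge2$, take $q=\lceil i^{1/d}\rceil-1$, so that $q^d<i$ and $q\ge i^{1/d}/2$. It follows that the $i$th largest block maximum is at most $2i^{-1/d}$. This also holds for $i=1$. Hence
$$p\sum_t\delta_t\le\frac{4pT}J\sum_{i\le J}i^{-1/d}\le4p\ell\,TJ^{-1/d}\le TJ^{-1-1/d}\le\varepsilon T.\qquad\square$$

**Theorem 2.** *Let $d_C=0$, $d=d_I$ and $d^*=d+d/(d+1)$, and let Assumption 1 hold. Let $\varepsilon$ be $T^{-1/(d^*+2)}$ rounded up to a power of two. Then Algorithm 3 satisfies*
$$\mathbb ER(T)=\tilde O\Big(T^{\frac{d^*+1}{d^*+2}}+\sqrt{AT}\Big).$$

*Proof.* At most $T$ arms are pulled. By the Azuma–Hoeffding inequality and a union bound, the following holds with probability at least $1-1/T$. For every arm and every $n$, the average of its first $n$ rewards is within $w(n)$ of the average of $F(u_s)$ over those pulls. Work on this event.

We claim that the index of $a_t^*$ is at least $f_t^*-\varepsilon-p\delta_t$. This is immediate if $x_t^*$ is a later arrival, since its arm is a single item.

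Otherwise, every item $x$ on which $a_t^*$ was opened satisfies
$$f(x)\ge f_t^*-\varepsilon-\delta_t.\tag6$$
In the first block, (6) is trivial. In a later block, let $s$ attain the distance $\delta_t$. Both $x$ and $x_t^*$ are initial items that were live during the current block, so both were live in round $s$. Hence $f_s^*\ge f_t^*$, and Assumption 1 in round $s$ gives (6).

The items of $a_t^*$ that are still live in round $t$ have $f(x)\ge f_t^*-\varepsilon$. At any earlier pull of this arm, the other items made up at most a fraction $p$ of its live items. So each earlier pull had mean at least $f_t^*-\varepsilon-p\delta_t$, which proves the claim.

Write $g_t=g_t(a_t)$, and suppose that $a_t$ was pulled before, in rounds $s_1,\dots,s_n$. Lemma 1(c) with $\gamma=g_{s_i}$ gives $F(u_t)\ge F(u_{s_i})-4pg_{s_i}$. Since $a_t$ has the largest index,
$$g_t\le\varepsilon+p\delta_t+2w(n)+\frac{4p}n\sum_{i\le n}g_{s_i}.$$

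Sum this over $t$. On the right, each $g_s$ receives total weight at most $4p\ell\le1/2$, so these terms can be absorbed on the left. The number of arms is at most
$$G=\varepsilon^{-d}(J+p^{-1}\ln N)+A=\tilde O(\varepsilon^{-d^*})+A .$$
First pulls cost at most $\min\{G,T\}\le\sqrt{GT}$. By Cauchy–Schwarz, the terms $w(n)$ sum to $O(\sqrt{GT\ln T})$. With Lemma 5, we obtain $\sum_tg_t=O(\varepsilon T+\sqrt{GT\ln T})$, as required. □

If expiry does not react to the recommender, one representative per group is enough. The count below is the classical record argument behind least-element lists [17].

**Proposition 1.** *Let $d_C=0$ and let Assumption 1 hold. If the sequence $(\mathcal X_t)$ is fixed in advance, though unknown to the recommender, then expected regret $\tilde O(T^{(d_I+1)/(d_I+2)}+\sqrt{AT})$ is attainable.*

*Proof.* Give the items independent uniform priorities, and represent each group by its live item of least priority. List a group in decreasing order of expiry time. Its $i$th item can become a representative only if it has the least priority among the first $i$, which has probability $1/i$. The total number $G$ of representatives thus satisfies $\mathbb EG\le\varepsilon^{-d_I}(1+\ln N)+A$.

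Use the index of Algorithm 3 on the current representatives, each treated as a separate arm, without restarts. Their means are constant, and one of them is within $\varepsilon$ of $f_t^*$. On the confidence event, each pull after an arm's first has gap at most $\varepsilon+2w(n)$. By Jensen's inequality, $\mathbb ER(T)=O(\varepsilon T+\sqrt{T\ln T\cdot\mathbb EG})$. Take $\varepsilon\asymp T^{-1/(d_I+2)}$. □

## IV. LOWER BOUNDS AND COMPARISON

### A. CATALOGS FIXED IN ADVANCE

All rewards in this section are Bernoulli. We use the standard testing argument of [18].

**Lemma 6.** *One of $K\ge4$ options, chosen uniformly, has mean $\frac12+\xi$, where $0<\xi\le\frac14$. Every other action has mean $\frac12$. In $L\le K/(8\xi^2)$ rounds, any learner misses the special option at least $L/4$ times in expectation.*

*Proof.* Let $n_j$ be the expected number of pulls of option $j$ when all means are $\frac12$. The relative entropy from that law to the law in which $j$ is special is $-\frac12n_j\ln(1-4\xi^2)\le4\xi^2n_j$. By Pinsker's inequality, the expected number of hits when $j$ is special is at most $n_j+L\sqrt{2\xi^2n_j}$. Since $\sum_jn_j\le L$, the average over $j$ is at most $L/K+L\sqrt{2\xi^2L/K}\le3L/4$. □

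The next proposition is the usual grid construction [5], [6], included to check that it satisfies our assumptions.

**Proposition 2.** *For $d_C\ge0$, $N\ge T$ and large $T$, the minimax regret is*
$$\Omega\Big(T^{\frac{d_I+d_C+1}{d_I+d_C+2}}+A^{\frac1{d_C+2}}T^{\frac{d_C+1}{d_C+2}}\Big),$$
*even when catalogs and contexts are fixed in advance.*

*Proof.* For an integer $q\ge4$, take $q^{d_C}$ contexts and $K\ge4$ items, each family having pairwise distances at least $1/q$. Give each context an independent uniform special item. Let $S_x$ be the set of contexts for which $x$ is special, and put
$$f(x,c)=\tfrac12+\max\{0,\;1/q-D_c(c,S_x)\},$$
with $D_c(c,\varnothing)=\infty$. This function is Lipschitz in $c$ and all gaps are at most $1/q$, so both assumptions hold. Present each context $\lfloor Kq^2/8\rfloor$ times. By Lemma 6, the expected regret averages at least $1/(4q)$ over these rounds.

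For the first term, take $K=q^{d_I}$ and the largest $q$ that fits the horizon. Then $q\asymp T^{1/(d_I+d_C+2)}$, and the regret is $\Omega(T/q)$.

For the second, take $K=4$ and repeat the construction independently on fresh items
$$P=\min\{1+\lfloor A/4\rfloor,\ \lfloor T/(8\cdot4^{d_C})\rfloor\}=\Omega(A)$$
times, replacing the catalog each time. The largest $q$ that fits has order $(T/P)^{1/(d_C+2)}$, and the regret is again $\Omega(T/q)$. □

### B. EXPIRY THAT REACTS TO RECOMMENDATIONS

We now let every recommended item expire immediately. The recommender can then observe an item's reward or its natural expiry date, but never both. This allows a future optimum to hide among a few poor items that expire just before it becomes optimal.

**Theorem 3.** *Let $d_C=0$, $d=d_I$, $A=0$ and $N\ge T^2$. For large $T$ and every recommender, there is an environment satisfying Assumption 1 in which*
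$$\mathbb ER(T)=\Omega\Big(T^{\frac{d^2+3d+1}{d^2+4d+2}}\Big)=\Omega\Big(T^{\frac{d^*+1}{d^*+2}}\Big).$$

*Proof.* Let $q\ge4$ be the largest even integer with $q^{d^2+4d+2}\le2T$. For this proof, set
$$m=q^d,\qquad J=\frac m2,\qquad p=\frac1m,\qquad\varepsilon=\frac1{8qm},\qquad L=(qm)^{d+2}.$$
Then $JL=q^{d^2+4d+2}/2\le T$. Play is divided into $J$ phases of $L$ rounds, with the last phase extended to round $T$.

*Step 1: the items.* Divide $[0,1]^d$ into $q^d$ equal cubes, and shrink each by half about its center. Call these *regions*. Divide each region into $m^d$ equal cubes and shrink them in the same way. Call these *sites*.

Distinct regions are at least $1/(2q)$ apart, and distinct sites are at least $1/(4qm)=2\varepsilon$ apart. Put $4T$ items in each of the $K=(qm)^d$ sites. Since $4K\le T$, there are at most $T^2$ items.

*Step 2: a random environment.* Choose sites $\kappa_1,\dots,\kappa_J$ in turn, each uniformly among the sites of the regions not yet used. Give every item an independent lifetime $h\in\{1,2,\dots\}$ with $\mathbb P(h\ge i)=(1-p)^{i-1}$.

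Let $\varepsilon_j=(2-j/J)\varepsilon$. Items outside the chosen sites have mean $\frac12$. An item of $\kappa_j$ has mean
$$f=\begin{cases}\frac12,&h<j-1,\\[2pt] \frac12-\frac{1-p}p\,\varepsilon_j,&h=j-1,\\[2pt] \frac12+\varepsilon_j,&h\ge j.\end{cases}$$
These means lie in $[0,1]$ because $2\varepsilon/p=1/(4q)$.

A recommended item expires at once. At the end of phase $i<J$, all items with $h=i$ expire, as do all items of $\kappa_i$.

*Step 3: local smoothness.* Call the environment *valid* if each $\kappa_j$ has at least $T$ items with $h\ge J$. We have $\mathbb P(h\ge J)\ge1-pJ=\frac12$. By Hoeffding's inequality, the environment is invalid with probability at most $Je^{-T/2}\le1/T$.

In a valid environment, $\kappa_j$ has live items throughout phase $j$, whatever the recommender does. They all have mean $\frac12+\varepsilon_j$. They are the only maximizers, since the earlier chosen sites have expired and $\varepsilon_j$ is strictly decreasing.

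Items at other sites of the same region have gap $\varepsilon_j\le2\varepsilon$. Items in other regions have gap at most $2\varepsilon/p<1/(2q)$. By the distances in Step 1, Assumption 1 holds at every maximizer.

*Step 4: the past does not reveal the next optimum.* Consider the random environment without conditioning on validity. If the catalog ever becomes empty, let the recommender take a dummy action of mean $\frac12$. Fix the recommender's internal randomness, and disclose $\kappa_i$ at the end of phase $i$.

Given $h\ge j-1$, where $j\ge2$, an item of $\kappa_j$ has expected mean
$$p\Big(\frac12-\frac{1-p}p\,\varepsilon_j\Big)+(1-p)\Big(\frac12+\varepsilon_j\Big)=\frac12 .$$
Consequently, for any item outside $\kappa_1,\dots,\kappa_{i-1}$,
$$\mathbb E[f\mid h\ge i,\ \kappa_1,\dots,\kappa_J]=\begin{cases}\frac12+\varepsilon_i,&\text{if the item is in }\kappa_i,\\[2pt]\frac12,&\text{otherwise.}\end{cases}\tag7$$

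Fix a history ending in phase $j$, and a sequence of sites consistent with its disclosures. Lifetimes are independent and each item is recommended at most once. So the probability of this history, given the sites, is a product of one factor per item:

- An unrecommended item contributes $\mathbb P(h=i)$ if it expired after phase $i$ and lies outside $\kappa_i$.
- An unrecommended item contributes $\mathbb P(h\ge i)$ if it was removed with $\kappa_i$, and $\mathbb P(h\ge j)$ if it is still live.
- An item recommended in phase $i$ contributes $\mathbb P(h\ge i)$ times the probability of its reward under the Bernoulli law with mean (7).

Only the factors for rewards in phase $j$ depend on the undisclosed sites. Hence, at the start of phase $j$, the site $\kappa_j$ is conditionally uniform over the sites of the unused regions. There are at least $K/2$ of these. Within the phase, the same factorization shows that rewards follow the experiment of Lemma 6 with $\xi=\varepsilon_j\le2\varepsilon$.

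Since $L=K/(64\varepsilon^2)\le(K/2)/(8\varepsilon_j^2)$, the lemma gives at least $L/4$ expected misses in the first $L$ rounds of each phase.

*Step 5: the regret.* Let $j(t)$ be the phase of round $t$, and put
$$R'=\sum_{t\le JL}\big(\tfrac12+\varepsilon_{j(t)}-r_t\big).$$
Step 4 gives $\mathbb ER'\ge\varepsilon JL/4$. Invalid environments contribute at most 1, because $|R'|\le T$. In each valid environment, the expectation of $R'$ is the expected regret of the first $JL$ rounds. Some valid environment therefore has
$$\mathbb ER(T)\ge\frac{\varepsilon JL}4-1=\frac{q^{d^2+3d+1}}{64}-1 .$$
The theorem follows from $q\asymp T^{1/(d^2+4d+2)}$. □

In these environments $f_t^*$ does not depend on the recommender, and a recommender that knows $f$ attains it in every round. The bound therefore measures reward that could actually have been collected.

### C. COMPARISON OF REGRET BOUNDS

Theorems 1–3 and Proposition 2 prove (1). Table 1 lists worst-case rates without arrivals, in the form $T^{(D+1)/(D+2)}$ up to logarithmic factors.

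**TABLE 1: Theoretical Comparison**

| Smoothness in items | Catalog | Contexts | $D$ | Source |
|---|---|---|---|---|
| Global | Changing | $d_C\ge0$ | $d_I+d_C$ | [6] |
| Local | Fixed | $d_C=0$ | $d_I$ | [4] |
| Local | Expiry not analyzed | $d_C\ge1$ | $d_I+d_C$ | Stated in [1] |
| Local | Adaptive expiry | $d_C\ge1$ | $d_I+d_C$ | Theorem 1, Proposition 2 |
| Local | Scheduled expiry | $d_C=0$ | $d_I$ | Propositions 1 and 2 |
| Local | Adaptive expiry | $d_C=0$ | $d_I+\frac{d_I}{d_I+1}$ | Theorems 2 and 3 |

Contexts do not make the problem easier. They raise the cost of learning enough that the cost of tracking expiry, when shared among users, no longer affects the exponent.

## V. CONCLUSION

We determined, up to logarithmic factors, the cost of expiry in large catalogs when rewards are smooth only around the best live item. With Lipschitz contexts of dimension at least one, the fixed-catalog exponent survives adaptive expiry. Without contexts, adaptive expiry adds $d_I/(d_I+1)$ to the dimension, while scheduled expiry adds nothing.

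Our upper bounds concern the algorithms given here and are not guarantees for ETDC itself. They use ambient dimensions and known smoothness constants, and we report no experiments. The exact logarithmic factors, and bounds in terms of a near-optimality dimension, remain open.
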